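# THE NUMBER OF GLOBAL MINIMIZERS AND THE COST OF FINDING ONE IN NONSMOOTH CONVEX REGRESSION WITH CARDINALITY PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of $f(x)+\lambda\|x\|_0$ over a box contained in $[-U,U]^n$, where $f$ is convex and $L$-Lipschitz. We ask how many different supports the global minimizers can have, and how many subgradient evaluations are needed to find one. Both numbers are bounded in terms of $K=(LU/\lambda)^2$, independently of $n$. First, we extend the lower bound property of one global minimizer to a sharp inequality for all of them together. There are at most $K^s/s!$ optimal supports of size $s$ and at most $\beta^K$ in total, where the best constant $\beta$ lies between $2.04$ and $2.46$. Second, the oracle complexity of global minimization to high accuracy is $\beta^{K+o(K)}$, with the same $\beta$. The optimal algorithm returns $O(K\beta^K)$ initial points, from at least one of which the smoothing proximal gradient algorithm of Bian and Chen converges to a global minimizer. Finally, if a factor $\alpha$ may be lost in the penalty term, the complexity becomes $\exp(\Theta(K/\alpha^3))$, up to a factor polynomial in $K$.

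**Key words.** cardinality penalty; nonsmooth convex regression; global minimizer; lower bound property; oracle complexity; outer approximation.

**AMS subject classifications.** 90C26, 90C60, 65K05, 05D05

## 1. Introduction.

The support of $x\in\mathbb R^n$ is $\mathcal A(x)=\{i:x_i\ne0\}$, and $\|x\|_0$ is its size. A basic model for variable selection is

$$\min_{x\in\mathcal X}\ F(x):=f(x)+\lambda\|x\|_0, \tag{1.1}$$

where $\lambda>0$, $\mathcal X=\{x:l\le x\le u\}$ with $l\le0\le u$ and $l<u$, and $f:\mathbb R^n\to\mathbb R$ is convex. The loss may be nonsmooth, as in least absolute deviation and quantile regression. Such problems are NP-hard, even to approximate [8, 16]. We call the support of a global minimizer an *optimal support*.

Suppose that $f$ is $L$-Lipschitz on $\mathcal X$, and put $\bar\nu=\lambda/L$. Bian and Chen [4] proved that, for $0<\nu<\bar\nu$, problem (1.1) has the same global minimizers as its capped-$\ell_1$ relaxation

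$$\min_{x\in\mathcal X}\ f(x)+\lambda\Phi(x),\qquad \Phi(x)=\sum_{i=1}^n\min\{1,|x_i|/\nu\}. \tag{1.2}$$

Their smoothing proximal gradient (SPG) algorithm converges to a *$\nu$-strong local minimizer* of (1.1). This is a point that minimizes $f$ on its own support and whose nonzero entries have modulus at least $\nu$. Lower bounds of this kind were known earlier for least squares [7, 18], where Nikolova [18] also studied generic uniqueness of the global minimizer. The relaxation has since been combined with accelerated splitting methods [5, 20].

Two questions are left open by this theory. The first concerns the initial point. There can be exponentially many $\nu$-strong local minimizers in $n$, and it is asked in [4, section 3.5] how to start the SPG algorithm so that it reaches a global one. The second concerns the solution set. The lower bound property restricts each global minimizer separately, and does not say how many can coexist.

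Existing global methods do not answer these questions. Outer approximation [9] works well in practice for sparse regression [3], but its general termination bound is the number of possible supports. The oracle complexity of mixed-integer convex optimization is exponential in the number of integer variables [2], which is $n$ in the usual formulation of (1.1). Greedy and thresholding methods have guarantees that do not involve $n$, but they enlarge the support, by an amount depending on the accuracy or on a restricted condition number [1, 19]. For general Lipschitz convex losses, we know of no earlier bound independent of $n$, either on the number of optimal supports or on the cost of global minimization.

**Focus and contributions.** For a bounded box, let

$$U=\max_i\max\{|l_i|,u_i\},\qquad K=(U/\bar\nu)^2=(LU/\lambda)^2. \tag{1.3}$$

We show that $K$ takes the place of the dimension, and that the two questions have the same answer.

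First, global minimizers with distinct supports of a common size $s$ satisfy

$$\sum_z\ \prod_{i\in\mathcal A(z)}\Big(\frac{\bar\nu}{z_i}\Big)^2\le\frac1{s!},$$

and the constant is sharp for every $s$ (Theorem 2.3). We characterize the families of $s$-sets that can occur as optimal supports. The largest possible number of optimal supports is $\beta^{K-o(K)}$ for an absolute constant $\beta\in(2.04,2.46)$ (Theorem 2.7).

Second, outer approximation examines only $O(K\beta^K)$ supports if it takes them in order of size (Theorem 3.2). This gives a list of initial points from which the SPG algorithm reaches a global minimizer on every optimal support (Theorem 3.4). No subgradient-oracle algorithm, even a randomized one, has a smaller base than $\beta$ (Theorem 3.6).

Third, we determine the cost of approximation up to the constant in the exponent (Theorems 3.8 and 3.9). The smallest factor in the penalty term attainable with polynomially many calls in $K$ has order $(K/\log K)^{1/3}$.

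No smoothness, strong convexity or restricted isometry is assumed. The bounds improve on enumeration when $K$ is small compared with $n$.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|=\|\cdot\|_2$, and $F^*$ for the optimal value of (1.1). For $T\subseteq[n]$, the vector $x_T\in\mathbb R^n$ agrees with $x$ on $T$ and vanishes elsewhere, $\mathbf 1_T$ is the indicator vector, and $x(T)=\sum_{i\in T}x_i$. We put $\mathcal X_T=\{x\in\mathcal X:\mathcal A(x)\subseteq T\}$. Note that $x\in\mathcal X$ implies $x_T\in\mathcal X_T$. For $\delta\in[0,1)$, let $K_\delta=K/(1-\delta)^2$. Logarithms are natural.

## 2. Counting the global minimizers of (1.1).

We use the following assumptions. The first is in force throughout, and the second from subsection 2.2 on.

**Assumption 1.** *$f$ is Lipschitz continuous on $\mathcal X$ with constant $L$ in the Euclidean norm.*

**Assumption 2.** *$\mathcal X$ is bounded, and $K\ge1$ in (1.3).*

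The constant $L$ need not be the smallest one. Hence a problem with parameter $K$ is also a problem with any larger parameter.

### 2.1. A joint lower bound property.

We first show that an average of good $s$-sparse points is far from every sparser point. The lemma is stated for a general function, since we will also apply it to a cutting-plane model of $f$.

**Lemma 2.1.** *Let $g$ be convex and $L$-Lipschitz on $\mathcal X$, and let $c\in\mathbb R$, $\delta\in[0,1)$ and $s\in\{0,1,\dots\}$. Suppose that*

$$g(x)+\lambda\|x\|_0\ge c-\delta\lambda\quad\text{for all }x\in\mathcal X\text{ with }\|x\|_0<s. \tag{2.1}$$

*Let $Z\subseteq\mathcal X$ satisfy $g(z)+\lambda s\le c$ for all $z\in Z$. Then*

$$\|q_{T^c}\|\ge(1-\delta)\bar\nu\,(s-|T|),\qquad\forall q\in\operatorname{conv}Z,\ T\subseteq[n]. \tag{2.2}$$

*Proof.* We may assume $|T|<s$. Convexity gives $g(q)\le c-\lambda s$, and (2.1) gives $g(q_T)\ge c-\delta\lambda-\lambda|T|$. Hence

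$$L\|q_{T^c}\|\ge g(q_T)-g(q)\ge\lambda(s-|T|-\delta)\ge(1-\delta)\lambda(s-|T|).\qquad∎$$

To count the minimizers, we construct a random process that reaches each of them with a guaranteed probability. This principle underlies Lubell's proof of Sperner's theorem [15] and the count of minimum cuts by Karger and Stein [14].

Suppose that each $T\subseteq[n]$ is assigned a vector $v^T$ that vanishes on $T$ and has $\|v^T\|\le1$. The associated *selection chain* is the Markov chain with $T_0=\emptyset$ and

$$T_{j+1}=\begin{cases}T_j\cup\{i\}&\text{with probability }(v_i^{T_j})^2,\quad i\notin T_j,\\ T_j&\text{with probability }1-\|v^{T_j}\|^2.\end{cases} \tag{2.3}$$

**Lemma 2.2.** *Let $z$ have support $S$ with $|S|=s$, and let $\rho>0$. If $|\langle v^T,z\rangle|\ge\rho|S\setminus T|$ for every $T\subsetneq S$, then*

$$\mathbb P(T_s=S)\ge s!\prod_{i\in S}(\rho/z_i)^2.$$

*Proof.* For $T\subseteq S$, put $r=|S\setminus T|$ and $w(T)=\prod_{i\in S\setminus T}(\rho/z_i)^2$. Let $p(T)$ be the probability that the chain moves from $T$ to $S$ in $r$ steps. We prove $p(T)\ge r!\,w(T)$ by induction on $r$. The case $r=0$ is trivial. For $r\ge1$, the induction hypothesis and the Cauchy–Schwarz inequality give

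$$\begin{aligned}p(T)&=\sum_{i\in S\setminus T}(v_i^T)^2\,p(T\cup\{i\})\ge(r-1)!\,w(T)\sum_{i\in S\setminus T}\frac{(v_i^Tz_i)^2}{\rho^2}\\&\ge(r-1)!\,w(T)\frac{\langle v^T,z\rangle^2}{r\rho^2}\ge r!\,w(T).\end{aligned}$$

The case $T=\emptyset$ is the assertion. ∎

**Theorem 2.3.** *Let $Z$ be a set of global minimizers of (1.1) whose supports are distinct and have size $s$. Then*

$$\sum_{z\in Z}\ \prod_{i\in\mathcal A(z)}\Big(\frac{\bar\nu}{z_i}\Big)^2\le\frac1{s!}. \tag{2.4}$$

*For each $s$, the constant $1/s!$ is the best possible.*

*Proof.* The set $Z$ is finite, and we may assume it is nonempty. Lemma 2.1 applies with $g=f$, $c=F^*$ and $\delta=0$. For $|T|<s$, let $a^T$ be the element of least norm in the compact convex set $\{q_{T^c}:q\in\operatorname{conv}Z\}$. It is nonzero by (2.2). Put $v^T=a^T/\|a^T\|$, and put $v^T=0$ when $|T|\ge s$. The optimality condition for $a^T$ gives

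$$\langle v^T,z\rangle\ge\|a^T\|\ge\bar\nu(s-|T|),\qquad\forall z\in Z,\ |T|<s.$$

Thus Lemma 2.2 applies to every $z\in Z$, with $\rho=\bar\nu$ and the same chain. The events $\{T_s=\mathcal A(z)\}$ are disjoint, which proves (2.4).

For sharpness, take

$$\mathcal X=[0,1]^n,\qquad f(x)=\|x-\mathbf 1_{[n]}\|_1,\qquad\lambda=1,\qquad L=\sqrt n. \tag{2.5}$$

Then $F(x)=n+\|x\|_0-x([n])\ge n$, with equality at every vertex. The vertices with $s$ nonzero entries make the left side of (2.4) equal to $\binom ns n^{-s}$, which tends to $1/s!$ as $n\to\infty$. ∎

For one minimizer with one nonzero entry, (2.4) is the lower bound $|z_i|\ge\bar\nu$. In general, it says that many global minimizers can coexist only if their entries are large.

### 2.2. Characterization of the families of optimal supports.

For a bounded box, the counting problem can be stated without reference to a loss.

**Definition 2.4.** *A family $\mathcal S$ of $s$-element subsets of $[n]$ is $K$-admissible if*

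$$s-|T|\le\sqrt K\,\|q_{T^c}\|,\qquad\forall q\in P_{\mathcal S}:=\operatorname{conv}\{\mathbf 1_S:S\in\mathcal S\},\ T\subseteq[n]. \tag{2.6}$$

*Let $M(K,s)$ be the supremum of the sizes of such families over all $n$, and let $M(K)=\sup_sM(K,s)$.*

**Proposition 2.5.** *Let $\mathcal S$ be a nonempty family of $s$-element subsets of $[n]$.*

(i) *Let $g,c,\delta$ be as in Lemma 2.1. If $\min_{\mathcal X_S}g+\lambda s\le c$ for every $S\in\mathcal S$, then $\mathcal S$ is $K_\delta$-admissible.*

(ii) *$\mathcal S$ is $K$-admissible if and only if some problem (1.1) with parameter $K$ has every member of $\mathcal S$ as an optimal support.*

*Proof.* (i). Choose a minimizer $z^S$ of $g$ on each $\mathcal X_S$. Given a convex combination $q=\sum p_S\mathbf 1_S$, put $q'=\sum p_Sz^S$. Then $|q_i'|\le Uq_i$ for all $i$. Applying (2.2) to $q'$ gives $U\|q_{T^c}\|\ge(1-\delta)\bar\nu(s-|T|)$, as required.

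(ii). The "if" part is (i) with $g=f$, $c=F^*$ and $\delta=0$. Conversely, let $\mathcal S$ be $K$-admissible. Taking $T=\mathcal A(x)$ in (2.6) gives

$$\sqrt K\operatorname{dist}(x,P_{\mathcal S})+\|x\|_0\ge s,\qquad\forall x\in\mathbb R^n. \tag{2.7}$$

Equality holds at $\mathbf 1_S$ for each $S\in\mathcal S$. So we can take $f=\sqrt K\operatorname{dist}(\cdot,P_{\mathcal S})$, $\lambda=1$ and $\mathcal X=[0,1]^n$. ∎

**Corollary 2.6.** *Every optimal support has size at most $K$. For $s\le K$, the largest possible number of optimal supports of size $s$ is $M(K,s)$, and*

$$\binom{\lfloor K\rfloor}{s}\le M(K,s)\le\frac{K^s}{s!}. \tag{2.8}$$

*In particular, $M(K,s)\sim K^s/s!$ when $K\to\infty$ and $s=o(\sqrt K)$.*

*Proof.* Taking $q=\mathbf 1_S$ and $T=\emptyset$ in (2.6) gives $s\le K$. Proposition 2.5(ii) identifies the largest number with $M(K,s)$. Each product in (2.4) is at least $K^{-s}$, which gives the upper bound. Problem (2.5) with $n=\lfloor K\rfloor$ gives the lower bound. The ratio of the lower bound to the upper bound is at least $1-s(s+1)/(2K)$. ∎

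**Remark 2.1.** By Proposition 2.5(i) with $c=F^*+\delta\lambda$, the points with $F(x)\le F^*+\delta\lambda$ have at most $M(K_\delta,s)$ supports of size $s$, for every $\delta<1$. Example 4.2 shows that no bound independent of $n$ holds for $\delta=1$.

**Remark 2.2.** Finiteness of $M(K,s)$ can also be deduced from the Erdős–Rado theorem [11], since (2.6) excludes sunflowers with more than $K$ petals. That argument gives $s!K^s$ in place of $K^s/s!$.

### 2.3. The growth constant.

Problem (2.5) suggests that the total number of optimal supports is at most $2^K$, while (2.8) gives the bound $e^K$. Neither base is the correct one.

**Theorem 2.7.** *The limit $\beta=\lim_{K\to\infty}M(K)^{1/K}$ exists, and the following statements hold.*

(i) *$M(K)\le\beta^K$. Every problem (1.1) with parameter $K$ has at most $\beta^K$ optimal supports, and this is false for any smaller base.*

(ii) *$2.04<\beta<2.46$.*

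*Proof.* (i). Let $\mathcal S_1$ and $\mathcal S_2$ be $K_1$- and $K_2$-admissible families on disjoint ground sets. Adding their inequalities (2.6) and using Cauchy–Schwarz shows that $\{S_1\cup S_2:S_j\in\mathcal S_j\}$ is $(K_1+K_2)$-admissible. Hence $M(K_1+K_2)\ge M(K_1)M(K_2)$. Moreover, $M$ is nondecreasing and $1\le M(K)\le e^K$. By Fekete's lemma, the limit exists and equals $\sup_KM(K)^{1/K}$.

Suppose that a problem with parameter $K$ has $N$ optimal supports. The sum of $m$ copies of it in disjoint variables has parameter $mK$ and $N^m$ optimal supports. Thus $N^m\le(mK+1)\beta^{mK}$, and letting $m\to\infty$ gives $N\le\beta^K$. Proposition 2.5(ii) shows that the base cannot be reduced.

(ii). *Lower bound.* Take disjoint sets $B_1,B_2$ of sizes $87m$ and $51m$. Let $\mathcal S$ consist of all sets with $45m$ elements in $B_1$ and $3m$ elements in $B_2$. We claim that $\mathcal S$ is $100m$-admissible. Given $T$, put

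$$r_1=\big(45-|T\cap B_1|/m\big)_+,\qquad r_2=\big(3-|T\cap B_2|/m\big)_+.$$

Then $s-|T|\le(r_1+r_2)m$. If $r_1>0$, the set $B_1\setminus T$ has $(42+r_1)m$ elements, and $q(B_1\setminus T)\ge r_1m$ for every $q\in P_{\mathcal S}$. The analogous statement holds for $B_2$. Therefore

$$\|q_{T^c}\|^2\ge mD,\qquad D=\frac{r_1^2}{42+r_1}+\frac{r_2^2}{48+r_2}.$$

It suffices to prove $(r_1+r_2)^2\le100D$. If $r_1\le7$, Cauchy–Schwarz gives $(r_1+r_2)^2\le(90+r_1+r_2)D\le100D$. If $7\le r_1\le45$, then

$$\frac{(r_1+r_2)^2}{D}\le\frac{(r_1+3)^2(42+r_1)}{r_1^2}=r_1+48+\frac{261}{r_1}+\frac{378}{r_1^2}.$$

The last expression is convex in $r_1$, equals $100$ at $r_1=7$, and is less than $99$ at $r_1=45$. This proves the claim. By Stirling's formula,

$$100\log\beta\ge\lim_{m\to\infty}\frac1m\log\left[\binom{87m}{45m}\binom{51m}{3m}\right]=\log\frac{87^{87}\,51^{51}}{45^{45}\,42^{42}\,3^3\,48^{48}}>71.6.$$

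Hence $\beta>2.04$.

*Upper bound.* Let $\mathcal S$ be a nonempty $K$-admissible family, let $S$ be uniformly distributed on it, and put $q=\mathbb E\mathbf 1_S$ and $B=\{i:q_i\ge1/3\}$.

For any $W$, the family $\{S'\setminus W:W\subseteq S'\in\mathcal S\}$ is $K$-admissible, as one sees by applying (2.6) to $T\cup W$. So, once $S\cap B$ is given, (2.8) leaves at most $K^r/r!$ possibilities for $S$, where $r=s-|S\cap B|$. For every $a>0$, we have $K^r/r!\le\exp(e^{-a}K+ar)$. Take $a=29/15$, and let $H$ be the binary entropy function. The chain rule and subadditivity of entropy give

$$\log|\mathcal S|\le\sum_{i\in B}H(q_i)+\frac{29}{15}\sum_{i\notin B}q_i+e^{-29/15}K. \tag{2.9}$$

Let $\psi(t)=(14t-13t^2)/5$. On $[0,1/3]$, we have $29t/15\le\psi(t)$. On $[1/3,1]$, the bound $H''\le-4$ gives

$$H(t)\le\log2-2\big(t-\tfrac12\big)^2\le\tfrac15+2t-2t^2=\psi(t)-\tfrac15(3t-1)(1-t)\le\psi(t).$$

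Finally, $\sum_iq_i=s$, and (2.6) with $T=\emptyset$ gives $\|q\|^2\ge s^2/K$. Hence

$$\sum_i\psi(q_i)\le\frac{14s-13s^2/K}{5}\le\frac{49}{65}K.$$

By (2.9), $\log\beta\le49/65+e^{-29/15}<0.9$, so $\beta<2.46$. ∎

## 3. Algorithms and their complexity analysis.

In this section, an algorithm knows $\mathcal X$, $\lambda$ and $L$, and learns about $f$ through an oracle. A call at $x\in\mathcal X$ returns $f(x)$ and some $\xi\in\partial f(x)$ with $\|\xi\|\le L$. Such a subgradient exists at interior points by Assumption 1, and at boundary points by taking limits.

The first subsection gives an algorithm for global minimization, and the second uses it to initialize the SPG algorithm. The third proves a matching lower bound. The last treats arithmetic cost and approximation.

### 3.1. Ordered outer approximation (OOA) algorithm.

Each call gives an affine minorant $f(x)+\langle\xi,\cdot-x\rangle$ of $f$. Let $\hat f$ be the maximum of all minorants collected so far. This *model* is convex and $L$-Lipschitz, satisfies $\hat f\le f$, and can only increase during a run.

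**Lemma 3.1.** *Let $1\le|S|\le K$ and $\delta\in(0,1)$. With at most $\lceil3|S|\log(2K/\delta)\rceil$ calls, one can find $y^S\in\mathcal X_S$ such that the updated model satisfies*

$$\min_{\mathcal X_S}\hat f\ge f(y^S)-\delta\lambda. \tag{3.1}$$

*Proof.* We use the center of gravity method [6, Theorem 2.1]. For a convex function with oscillation at most $V$ on a convex body of dimension $s$, the best of its first $t$ query points has error at most $V(1-1/e)^{t/s}$.

Run the method for $f$ on $\mathcal X_S$ with the stated number of calls, and let $y^S$ be the best query point. All answers received are also valid answers for the final model $\hat f$. The error bound therefore holds for $\hat f$, and $\hat f(y^S)=f(y^S)$. The oscillation of $\hat f$ on $\mathcal X_S$ is at most $2LU\sqrt{|S|}\le2\lambda K$. Since $(1-1/e)^3<1/e$, (3.1) follows. ∎

The next algorithm is a form of outer approximation [3, 9] in which all supports of one size are settled before any larger support is examined.

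---

**Algorithm 3.1** Ordered Outer Approximation (OOA) algorithm

**Input:** $\delta\in(0,1)$. Call the oracle at $0$. Set $\mathcal S_0=\{\emptyset\}$, $y^\emptyset=0$ and $c_0=f(0)$.

**For** $s=1,\dots,\lfloor K\rfloor$ **do**

**Step 1.** With the current model, form
$$\mathcal S_s=\Big\{S\subseteq[n]:\ |S|=s,\ \min_{\mathcal X_S}\hat f+\lambda s\le c_{s-1}\Big\}.$$

**Step 2.** For each $S\in\mathcal S_s$, compute $y^S$ by Lemma 3.1 and update the model.

**Step 3.** Let $c_s$ be the smallest of $c_{s-1}$ and the numbers $f(y^S)+\lambda s$, $S\in\mathcal S_s$.

**end for**

**Output:** the list $\mathcal Y$ of all points $y^S$.

---

**Theorem 3.2.** *The OOA algorithm has the following properties.*

(i) *$|\mathcal S_s|\le M(K_\delta,s)$ for every $s$.*

(ii) *Every optimal support $S$ belongs to $\mathcal S_{|S|}$, and $F(y^S)\le f(y^S)+\lambda|S|\le F^*+\delta\lambda$.*

(iii) *If $\delta\le1/(2K+2)$, then $|\mathcal Y|\le(K+1)\beta^{K+1}$, and the number of calls is $O(K^2\beta^K\log(K/\delta))$.*

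*Proof.* (i). We show by induction that, at the end of stage $s$,

$$\hat f(x)+\lambda\|x\|_0\ge c_s-\delta\lambda\quad\text{for all }x\in\mathcal X\text{ with }\|x\|_0\le s. \tag{3.2}$$

This is clear for $s=0$. For $\|x\|_0<s$, it follows from the previous stage, since the model increases and $c_s\le c_{s-1}$. Suppose that $S=\mathcal A(x)$ has size $s$. If $S\notin\mathcal S_s$, the left side of (3.2) exceeds $c_{s-1}$. If $S\in\mathcal S_s$, then (3.2) follows from (3.1) and Step 3.

Consequently, the model used in Step 1 of stage $s$ satisfies (2.1) with $c=c_{s-1}$. By Proposition 2.5(i), the family $\mathcal S_s$ is $K_\delta$-admissible.

(ii). Each $c_s$ is at least the value of $F$ at some feasible point, so $c_s\ge F^*$. Let $S$ be an optimal support of size $s\ge1$. Then $s\le K$, and

$$\min_{\mathcal X_S}\hat f+\lambda s\le\min_{\mathcal X_S}f+\lambda s=F^*$$

holds throughout the run. Hence $S\in\mathcal S_s$, and (3.1) gives the estimate. The case $S=\emptyset$ is immediate.

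(iii). We have $(1-\delta)^2\ge K/(K+1)$, so $K_\delta\le K+1$. The assertion follows from (i), Theorem 2.7(i) and Lemma 3.1. ∎

Theorem 3.2 counts oracle calls only. It does not bound the arithmetic in Step 1 or in the center of gravity method. Subsection 3.4 gives a method whose arithmetic cost is linear in $n$.

### 3.2. Initial points for the SPG algorithm.

In this subsection, we adopt the assumptions of [4] for the SPG algorithm, with $L_f=L$. In particular, $\nu<\bar\nu$. The algorithm uses a smoothing function $\tilde f(x,\mu)$ that is $\kappa$-Lipschitz in $\mu$ and satisfies $|\tilde f(x,\mu)-f(x)|\le\kappa\mu$. Its smoothing parameters satisfy $\mu_{-1}=\mu_0\ge\mu_1\ge\cdots$.

Let $J(x)=\{i:|x_i|\ge\nu\}$. At the iterate $x^k$, the penalty $\Phi$ is replaced by a convex majorant $\Phi^{d^k}$. By its definition in [4, (2.4)–(2.5)],

$$\Phi^{d^k}(x)\ge|J(x^k)|+\|x_{J(x^k)^c}\|_1/\nu. \tag{3.3}$$

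We need two results from [4]. First, with $\tilde F=\tilde f+\lambda\Phi$, the descent inequalities [4, (3.23)–(3.24)] give

$$\begin{aligned}f(x^{k+1})+\lambda\Phi^{d^k}(x^{k+1})&\le\tilde F(x^k,\mu_k)+\kappa\mu_k\le\tilde F(x^k,\mu_{k-1})+\kappa\mu_{k-1}\\&\le\tilde F(x^0,\mu_0)+\kappa\mu_0\le F(x^0)+2\kappa\mu_0.\end{aligned} \tag{3.4}$$

Second, the iterates converge to a point $\bar x\in\mathcal X$ that has no entry of modulus in $(0,\nu)$ and minimizes $f$ on $\mathcal X_{\mathcal A(\bar x)}$ [4, Theorem 3.8 and Proposition 2.7].

**Proposition 3.3.** *Let $S$ be an optimal support, and put $\Delta=\lambda-L\nu>0$. Suppose that $x^0\in\mathcal X_S$ and*

$$f(x^0)+\lambda|S|+2\kappa\mu_0<F^*+\Delta.$$

*Then the SPG algorithm converges to a global minimizer of (1.1) with support $S$.*

*Proof.* Define $G(x)=f(x)+\lambda|S|+(\lambda/\nu)\|x_{S^c}\|_1$. We claim that

$$x\in\mathcal X,\quad G(x)<F^*+\Delta\quad\Longrightarrow\quad J(x)=S. \tag{3.5}$$

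Indeed, since $\lambda/\nu-L=\Delta/\nu$,

$$F^*\le F(x_S)\le f(x)+L\|x_{S^c}\|_1+\lambda|S|=G(x)-(\Delta/\nu)\|x_{S^c}\|_1.$$

This gives $\|x_{S^c}\|_1<\nu$. For $i\in S$, we obtain in the same way

$$F^*\le F(x_{S\setminus\{i\}})\le G(x)+L|x_i|-\lambda<F^*+L(|x_i|-\nu),$$

so $|x_i|>\nu$. This proves (3.5).

Put $C=G(x^0)+2\kappa\mu_0<F^*+\Delta$, and note that $F(x^0)\le G(x^0)$. If $G(x^k)\le C$, then $J(x^k)=S$, and (3.3)–(3.4) give $G(x^{k+1})\le C$. By induction and continuity, $G(\bar x)\le C$. Hence $\mathcal A(\bar x)=J(\bar x)=S$. Since $\bar x$ minimizes $f$ on $\mathcal X_S$, we conclude that $F(\bar x)=F^*$. ∎

**Theorem 3.4.** *Run the OOA algorithm with*

$$\delta=\min\Big\{\frac1{2K+2},\ \frac{1-\nu/\bar\nu}{2}\Big\},$$

*and choose $\mu_0$ with $4\kappa\mu_0<\lambda-L\nu$. Then $|\mathcal Y|\le(K+1)\beta^{K+1}$. For every optimal support $S$, the SPG algorithm started at $y^S\in\mathcal Y$ converges to a global minimizer with support $S$.*

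*Proof.* We have $\delta\lambda+2\kappa\mu_0<\Delta$. Combine Theorem 3.2 with Proposition 3.3. ∎

Thus a finite computation gives initial points that lead to exact global minimizers. Its number of calls depends neither on $n$ nor on the gap between the best and the second best support.

### 3.3. Optimality of the OOA algorithm.

Our lower bounds use the following standard indistinguishability argument (cf. [17]).

**Lemma 3.5.** *Consider a random instance, consisting of a loss and an oracle, and a fixed reference instance with the same $\mathcal X,\lambda,L$. Suppose that for each $x\in\mathcal X$ there is an event $E_x$ of probability at most $p$, outside which the two oracles give the same answer at $x$ and $x$ is not an acceptable output for the random instance. Then any randomized algorithm making at most $Q$ calls succeeds on the random instance with probability at most $(Q+1)p$.*

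*Proof.* Fix the random bits of the algorithm and run it on the reference instance. This determines at most $Q$ query points and one output point. If none of the events attached to these points occurs, the run on the random instance is identical, and it fails. Apply the union bound and average over the random bits. ∎

For $x\in[0,1]^n$, let $I_t(x)$ be the set of indices of its $t$ largest entries, with ties broken by index. This set maximizes $x(T)$ over $|T|=t$, and it contains $\mathcal A(x)$ when $\|x\|_0\le t$.

**Theorem 3.6.** *Let $K\ge2$ and $0<\delta\le e^{-K/2}/(4K)$. Suppose that, for every problem with parameter $K$ and every oracle, a randomized algorithm makes at most $Q$ calls and returns $x\in\mathcal X$ with $F(x)\le F^*+\delta\lambda$ with probability at least $1/2$. Then*

$$Q\ge\tfrac12M(K-1)-1.$$

*Consequently, for $\delta=e^{-K}$, the deterministic and randomized oracle complexities are both $\beta^{K+o(K)}$.*

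*Proof.* Let $\mathcal S$ be a $(K-1)$-admissible family of $s$-sets with $|\mathcal S|=M(K-1)$. We may assume that $|\mathcal S|\ge2$ and that its members cover $[n]$. Then $n\le s|\mathcal S|<Ke^K$. Take $\mathcal X=[0,1]^n$, $\lambda=1$ and $\eta=1/(2\sqrt{Kn})$, so that $\delta<\eta/2<1$. For $S\in\mathcal S$, define

$$\begin{aligned}h_S(x)&=\max\Big\{0,\ s-x([n]),\ \max_{|T|=s,\ T\ne S}x(T)-s+1\Big\},\\ f_S(x)&=\sqrt{K-1}\operatorname{dist}(x,P_{\mathcal S})+\eta h_S(x).\end{aligned}$$

The loss $f_S$ is convex, with Lipschitz constant at most $\sqrt{K-1}+\eta\sqrt n\le\sqrt K$. By (2.7), its objective satisfies $F(x)\ge s+\eta h_S(x)$. Since $f_S(\mathbf 1_S)=0$, the optimal value is $s$.

The reference loss is obtained by dropping the restriction $T\ne S$. Its oracle uses a fixed subgradient of the distance term and the gradient of the first maximal piece among

$$0,\qquad s-x([n]),\qquad x(T)-s+1\ \text{ with }T=I_s(x).$$

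If $I_s(x)\ne S$, this answer is also valid for $f_S$, and we let the oracle of $f_S$ return it.

Such a point $x$ is not an acceptable output. If $\|x\|_0>s$, then $F(x)\ge s+1$. Otherwise $x(I_s(x))=x([n])$, so $h_S(x)\ge1/2$ and $F(x)\ge s+\eta/2$.

Now choose $S$ uniformly from $\mathcal S$. Lemma 3.5 applies with $E_x=\{S=I_s(x)\}$ and $p=1/M(K-1)$, and gives the bound on $Q$. The last assertion follows from Theorems 2.7 and 3.2. ∎

### 3.4. Randomized forward selection (RFS) algorithm.

The selection chain (2.3) can itself be run as an algorithm, with the vectors $v^T$ obtained by averaging subgradients. The result resembles randomized matching pursuit [10], with different sampling probabilities.

**Lemma 3.7.** *Let $T\subseteq[n]$ and $\delta>0$. With $t=\max\{1,\lceil K|T|/\delta^2\rceil\}$ calls and $O(nt)$ arithmetic operations, one can find $y^T\in\mathcal X_T$ and a vector $v^T$ vanishing on $T$, with $\|v^T\|\le1$, such that*

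$$f(z)\ge f(y^T)-\delta\lambda+L\langle v^T,z\rangle,\qquad\forall z\in\mathcal X. \tag{3.6}$$

*Proof.* For $T=\emptyset$, use the subgradient inequality at $0$. Otherwise, put $h=U\sqrt{|T|}/(L\sqrt t)$ and $x^1=0$. Let $\xi^j$ be the subgradient returned at $x^j$, and let $x^{j+1}$ be the projection of $x^j-h\xi^j$ onto $\mathcal X_T$. For $z\in\mathcal X$,

$$\|x^{j+1}-z_T\|^2\le\|x^j-z_T\|^2-2h\langle\xi^j,x^j-z_T\rangle+h^2L^2.$$

Summing over $j$ gives

$$\frac1t\sum_{j=1}^t\langle\xi^j,x^j-z_T\rangle\le\frac{U^2|T|}{2ht}+\frac{hL^2}2=\lambda\sqrt{K|T|/t}\le\delta\lambda.$$

Let $y^T$ be the best of $x^1,\dots,x^t$, and put $v^T=(Lt)^{-1}\sum_j\xi^j_{T^c}$. Averaging the inequalities $f(z)\ge f(x^j)+\langle\xi^j,z_T-x^j\rangle+\langle\xi^j,z_{T^c}\rangle$ proves (3.6). ∎

---

**Algorithm 3.2** Randomized Forward Selection (RFS) algorithm

**Input:** $\delta\in(0,1/2]$. Set $T_0=\emptyset$.

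**For** $j=0,\dots,\lfloor K\rfloor$ **do**

**Step 1.** Compute $y^{T_j}$ and $v^{T_j}$ by Lemma 3.7.

**Step 2.** Draw $T_{j+1}$ according to (2.3).

**end for**

**Output:** the points $y^{T_j}$, and a point $\hat x$ among them with the least value of $F$.

---

One run takes $O(K^3/\delta^2)$ calls and $O(nK^3/\delta^2)$ further operations. For a positive integer $\alpha$, we call $x\in\mathcal X$ an *$\alpha$-approximate solution* if

$$F(x)\le f(z)+\alpha\lambda\|z\|_0+\lambda/2,\qquad\forall z\in\mathcal X.$$

**Theorem 3.8.** *One run of the RFS algorithm has the following properties.*

(i) *Each optimal support $S$ is visited with probability at least $e^{-K_\delta}$. When it is visited, $f(y^S)+\lambda|S|\le F^*+\delta\lambda$.*

(ii) *For every positive integer $\alpha$, the point $\hat x$ is $\alpha$-approximate with probability at least $\exp(-5K/\alpha^3)$.*

*Proof.* (i). Let $z$ be a global minimizer with support $S$, and put $s=|S|\le K$. For $T\subsetneq S$, we have $f(y^T)+\lambda|T|\ge f(z)+\lambda s$. By (3.6),

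$$-\langle v^T,z\rangle\ge\bar\nu(|S\setminus T|-\delta)\ge(1-\delta)\bar\nu|S\setminus T|.$$

Lemma 2.2 gives $\mathbb P(T_s=S)\ge s!/K_\delta^s\ge e^{-K_\delta}$. The estimate for $y^S$ is (3.6) with $T=S$.

(ii). Let $z$ minimize $f+\alpha\lambda\|\cdot\|_0$ on $\mathcal X$, and put $S=\mathcal A(z)$ and $s=|S|$. Comparison with $0$ gives $\alpha\lambda s\le LU\sqrt s$. Hence $\alpha^2s\le K$, and in particular $\alpha s\le\lfloor K\rfloor$. Call $T$ *good* if

$$f(y^T)+\lambda|T|\le f(z)+\alpha\lambda s+\lambda/2.$$

It suffices that the chain visits a good set by time $\alpha s$.

Suppose that $j\le\alpha s$ and that $T_j$ is not good. Since $|T_j|\le j$ and $\delta\le1/2$, (3.6) gives

$$-\langle v^{T_j},z\rangle>\bar\nu(\alpha s-j)\ge0. \tag{3.7}$$

In particular, $S\not\subseteq T_j$. If moreover $|S\setminus T_j|\le r$, then Cauchy–Schwarz and (3.7) show that the next step adds an element of $S$ with conditional probability

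$$\sum_{i\in S\setminus T_j}(v_i^{T_j})^2\ge\frac{(\alpha s-j)^2}{Kr}. \tag{3.8}$$

For $0\le r\le s$, let $E_r$ be the event that, by time $\alpha(s-r)$, a good set has been visited or at most $r$ elements of $S$ remain unselected. The event $E_s$ is certain. By (3.7), $E_0$ implies that a good set has been visited.

Given $E_r$ with $r\ge1$, the event $E_{r-1}$ can fail only if each of the next $\alpha$ steps starts from a set that is not good and adds no element of $S$. Over these steps, the bounds (3.8) sum to

$$\frac1{Kr}\sum_{m=\alpha(r-1)+1}^{\alpha r}m^2\ge\frac{\alpha^3\big(r^3-(r-1)^3\big)}{3Kr}\ge\tau r,\qquad\tau=\frac{\alpha^3}{3K}.$$

Hence $\mathbb P(E_{r-1})\ge(1-e^{-\tau r})\mathbb P(E_r)$, and therefore

$$-\log\mathbb P(E_0)\le\int_0^\infty-\log(1-e^{-\tau r})\,dr=\frac{\pi^2}{6\tau}<\frac{5K}{\alpha^3}.\qquad∎$$

With $\delta$ and $\mu_0$ as in Theorem 3.4, $\lceil e^{K+1}\rceil$ independent runs produce an initial point satisfying Proposition 3.3 with probability at least $1/2$. For fixed $K$ and $\nu/\bar\nu$, the work outside the oracle is linear in $n$.

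With $\delta=1/2$, independent runs give an $\alpha$-approximate solution with probability at least $1/2$ in $O(K^3e^{5K/\alpha^3})$ calls. The next theorem shows that this exponent has the right order.

**Theorem 3.9.** *Let $\alpha$ be a positive integer with $s:=\lfloor K/(256\alpha^3)\rfloor\ge1$. Suppose that, for every problem with parameter $K$ and every oracle, a randomized algorithm makes at most $Q$ calls and returns an $\alpha$-approximate solution with probability at least $1/2$. Then $Q\ge2^{s-1}-1$.*

*Proof.* Put $t=\alpha s$, $n=16t$, $\mathcal X=[0,1]^n$ and $\lambda=1$. For a uniformly random $s$-element set $S\subseteq[n]$, define

$$f_S(x)=4\alpha\max\Big\{0,\ s-x([n]),\ \max_{|T|=t,\ |T\cap S|\le s/2}x(T)-\frac s2\Big\}.$$

This loss is convex, its Lipschitz constant is at most $4\alpha\sqrt n\le\sqrt K$, and $f_S(\mathbf 1_S)=0$. The reference loss is obtained by dropping the restriction on $|T\cap S|$.

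Let $E_x=\{|I_t(x)\cap S|>s/2\}$. As in the proof of Theorem 3.6, the oracles can be chosen to agree at $x$ outside $E_x$. Draw the elements of $S$ one at a time. Any $k$ specified draws all lie in $I_t(x)$ with probability at most $(t/n)^k$. With $k=\lfloor s/2\rfloor+1$, we get

$$\mathbb P(E_x)\le\binom sk16^{-k}\le2^{-s}.$$

Suppose that $x$ is $\alpha$-approximate and that $E_x$ does not occur. Comparison with $\mathbf 1_S$ gives $F(x)\le t+1/2$. Thus $\|x\|_0\le t$, and $x\ne0$ because $F(0)=4t$. Since $x(I_t(x))=x([n])$,

$$F(x)\ge4\alpha\max\{s-x([n]),\ x([n])-s/2\}+1\ge t+1,$$

which is a contradiction. Lemma 3.5 now applies with $p=2^{-s}$. ∎

## 4. Examples.

We give four worked examples that show the scope of the results.

**Example 4.1. (Equality in (2.4))** The test problem of [4, Example 2.1] has $f(x)=|x_1+x_2-1|$ on $[0,1]^2$, with $L=\sqrt2$. The lower bound property allows $(1,0)^T$ and $(0,1)^T$ to be global minimizers whenever $\lambda\le\sqrt2$. Inequality (2.4) allows both only if $2(\lambda/\sqrt2)^2\le1$, that is, $\lambda\le1$. This is exactly the range in which they are global minimizers.

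**Example 4.2. (Local minimizers)** Let $f(x)=2|1-x_1|$, $\mathcal X=[0,1]^n$ and $\lambda=1$, so that $K=4$. The only global minimizer is $\mathbf 1_{\{1\}}$. However, all $2^{n-1}$ points $\mathbf 1_S$ with $1\in S$ are $\nu$-strong local minimizers, and $n-1$ of them have value $F^*+\lambda$. So the counting results extend neither to $\nu$-strong local minimizers nor to $\delta=1$ in Remark 2.1.

**Example 4.3. (Exponentially many relevant variables)** One might try to explain Theorem 2.7 by showing that only polynomially many variables in $K$ occur in optimal supports. This is false. For each $k$-element set $W\subseteq[2k]$, introduce a new index $i_W$. Let $\mathcal S$ consist of the sets $W\cup\{i_W\}$, so that $s=k+1$.

We check that $\mathcal S$ is $8k$-admissible. Let $q\in P_{\mathcal S}$ and $r=s-|T|\ge1$. If $r\ge2$, or if $T\not\subseteq[2k]$, then $q([2k]\setminus T)\ge r/2$, and hence $\|q_{T^c}\|\ge r/\sqrt{8k}$. Otherwise $T$ is one of the sets $W$. Every member of $\mathcal S$ then meets $([2k]\setminus T)\cup\{i_T\}$, so $\|q_{T^c}\|\ge1/\sqrt{k+1}$.

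By Proposition 2.5(ii), there is a problem with $K=8k$ whose optimal supports involve at least $\binom{2k}{k}=2^{K/4-o(K)}$ different variables.

**Example 4.4. (The $\ell_1$ loss)** For $f(x)=\frac1m\|Ax-b\|_1$ with $A\in\mathbb R^{m\times n}$, we can take $L=\|A\|_2/\sqrt m$. Our results then hold with $K=U^2\|A\|_2^2/(m\lambda^2)$, provided this number is at least $1$. They need no lower bound on any singular value of $A$ or its submatrices.

Exponential dependence on $K$ is to be expected even when the loss is given explicitly. For a graph on $[n]$ with edge set $E$ and maximum degree three, take $\lambda=1$, $\mathcal X=[0,1]^n$ and

$$f(x)=\sum_{ij\in E}\big(|x_i+x_j-1|+|x_i+x_j-2|\big).$$

On $\mathcal X$, this equals $|E|+2\sum_{ij\in E}(1-x_i-x_j)_+$, so we can take $K=36n$. An edge not covered by $\mathcal A(x)$ costs $2$, and covering it costs $1$. Hence $F^*-|E|$ is the size of a minimum vertex cover. Under the exponential time hypothesis, this size cannot be computed in time $2^{o(n)}$ for such graphs [12, 13]. Under that hypothesis, (1.1) with the $\ell_1$ loss cannot be solved in time $2^{o(K)}$ times a polynomial in the input length.

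## 5. Conclusions.

The Lipschitz condition that makes the capped-$\ell_1$ relaxation exact also bounds the global difficulty of (1.1), independently of the dimension. One constant $\beta$ governs both the largest number of optimal supports and the number of subgradient evaluations needed for global minimization to high accuracy. The OOA algorithm attains this rate, and it supplies initial points from which the SPG algorithm converges to global minimizers. A factor $\alpha$ in the penalty term reduces the exponent to the order $K/\alpha^3$. We have proved $2.04<\beta<2.46$ but have not determined $\beta$. By Proposition 2.5, finding its value is a purely combinatorial problem about the families satisfying (2.6).
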